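# Union Monotonicity: A Characterization of McQuillin's Value for Games with Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Young showed that the Shapley value is the only efficient and symmetric payoff division which is monotone in marginal contributions. With externalities, an agent's contribution depends on where he goes after leaving a coalition, and the same axioms admit infinitely many values. Marginality-based axiomatizations therefore assign weights to the destinations, and different weights give different values. We show that no weights are needed if monotonicity is also required for agents who bargain through a union. Following Owen, we apply a value twice: to find the payoff of the union, and to divide it among the members. For an infinite pool of potential agents, McQuillin's value is the only efficient value which pays nothing in the zero game and whose two-step payoffs are monotone, whichever members represent the merged groups. Neither linearity nor symmetry is assumed. Unions of at most three agents suffice, while unions of at most two characterize the values which average over an exchangeable random partition. With symmetry added, uniqueness holds in every finite pool of at least four agents.

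## 1 Introduction

The Shapley value [1] rewards agents for what they add to coalitions. Young [2] proved that this idea nearly determines it. The Shapley value is the only division scheme which satisfies (i) *Efficiency* (the value of the grand coalition is distributed); (ii) *Symmetry* (names are irrelevant); and (iii) *Monotonicity* (an agent whose marginal contributions grow does not lose).

In games with externalities this theorem fails. An agent who leaves a coalition may stay alone or join any other coalition, and each destination gives a different marginal contribution. De Clippel and Serrano [3] studied the version of Monotonicity which favours no destination: an agent should not lose if *all* of these contributions grow. They found that it leaves many values, including non-linear ones.

The usual remedy is to decide which destinations count. De Clippel and Serrano count only staying alone, and obtain the "externality-free" value of Pham Do and Norde [4]. Skibski's *steady marginality* [5] counts only joining an existing coalition, and leads to the opposite extreme, the value of McQuillin [6]. Bolger [7] and Hu and Yang [8] use intermediate weights. It is now known that every system of weights yields its own value [9,10]. Thus, these results turn the choice of a value into a choice of weights, but they do not tell us which to take.

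In this paper we show that the marginality principle can make this choice. Agents often bargain in groups, as politicians do in parties. The classical model of this is due to Owen [11]: a union first plays as a single agent, and the same value is then used to divide its payoff. Without externalities, the Shapley value used in this way is still monotone in every member's marginal contributions. We ask for the same property in games with externalities, and call it *Union Monotonicity*.

Our main result (Theorem 5.1) concerns values defined on all games whose agents come from an infinite pool. It says that McQuillin's value is the only one which is efficient, pays nothing in the zero game, and satisfies Union Monotonicity for every choice of the groups' representatives. Linearity, Symmetry and the steady Null-player Axiom, all assumed in [5], become consequences. The size of the unions matters:

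- without unions, the axioms admit even non-linear values [3];
- with unions of at most two agents, they admit exactly the values given by exchangeable random partitions (Theorem 4.4);
- with unions of at most three agents, they admit only McQuillin's value.

For symmetric values, any pool of at least four agents is enough for uniqueness (Theorem 5.4).

Section 2 fixes the notation and Section 3 states the axioms. Section 4 treats unions of two agents, and Section 5 proves uniqueness. Section 6 examines other ways of dividing the payoff of a union. Section 7 relates our results to earlier axiomatizations, and Section 8 concludes.

## 2 Definitions and Notation

Agents are natural numbers, and $N$ is a finite non-empty set of agents. We write $n,s,b,m$ for the sizes of sets $N,S,B,M$, and $S_{+i}$, $S_{-i}$ for $S\cup\{i\}$, $S\setminus\{i\}$. A *partition* $P$ of $N$ consists of non-empty coalitions. For $S\in P$ we put $P_{-S}=P\setminus\{S\}$ and call $(S,P)$ an *embedded coalition*. It is *split* if $|P_{-S}|\ge2$. The partition induced by $P$ on a set $R$ is denoted by $P|_R$.

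A *game* $v$ on $N$ assigns a real number to every embedded coalition, with the convention $v(\emptyset,P)=0$. It is *without externalities* if $v(S,P)$ depends only on $S$. A *value* $\varphi$ assigns a vector $\varphi(v)\in\mathbb R^N$ to every game on every $N$.

For $i\in S$ and $T\in P_{-S}\cup\{\emptyset\}$, let $\tau_i^{S,T}(P)$ be the partition obtained by the *transfer* of $i$ from $S$ to $T$. The *elementary marginal contributions* of $i$ are the numbers

$$v(S,P)-v(S_{-i},\tau_i^{S,T}(P)).$$

We write $v\le_i w$ if each of them is at most as large in $v$ as in $w$. Agent $i$ is a *null-player* if all of them are zero.

The *lift* of a game $u$ on $R\subseteq N$ is the game $u^N(S,P)=u(S\cap R,P|_R)$. Agents outside $R$ are null-players in it.

Let $\mathbf 1_{(S,P)}$ be the game equal to 1 at $(S,P)$ and 0 elsewhere. Let $\mathbf 1_S$ be the game in which $S$ has value 1 in every partition and all other coalitions have value 0. In the *unanimity game* $u_R$, a coalition has value 1 if it contains $R$ and 0 otherwise. Unanimity games form a basis of the games without externalities. For $i\in S$ and $s\ge2$ we have

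$$\mathbf 1_{(S,P)}+\sum_{T\in P_{-S}\cup\{\emptyset\}}\mathbf 1_{(S_{-i},\tau_i^{S,T}(P))}=\big(\mathbf 1_{(S_{-i},P|_{N_{-i}})}\big)^N. \tag{1}$$

The Shapley value of a game $\hat v$ without externalities is

$$Sh_i(\hat v)=\sum_{S\ni i}\gamma^n_s\,(\hat v(S)-\hat v(S_{-i})),\qquad \gamma^n_s=\frac{(s-1)!(n-s)!}{n!}.$$

Hence $Sh_i(\mathbf 1_S)$ equals $\gamma^n_s$ for $i\in S$ and $-\gamma^n_{s+1}$ for $i\notin S$. We will use the identities

$$\gamma^n_s+\gamma^n_{s+1}=\gamma^{n-1}_s,\qquad \gamma^n_s=\gamma^n_{n-s+1}. \tag{2}$$

Let $\hat v^{free}(S)$ be the value of $S$ when all other agents are alone, and $\hat v^{McQ}(S)$ its value when they are all together. The externality-free value is $\varphi^{free}(v)=Sh(\hat v^{free})$, and McQuillin's value is $\varphi^{McQ}(v)=Sh(\hat v^{McQ})$. Note that $v-\hat v^{McQ}$ vanishes on all embedded coalitions which are not split.

## 3 Axiomatic Characterization

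We begin with the standard axioms.

**Definition 3.1.** *A value $\varphi$ satisfies:*

- Efficiency *if $\sum_{i\in N}\varphi_i(v)=v(N,\{N\})$ for every game $v$;*
- *the* Null-game Axiom *if all payoffs in the zero game are zero;*
- Symmetry *if renaming the agents by a bijection renames their payoffs accordingly;*
- Monotonicity *if $v\le_i w$ implies $\varphi_i(v)\le\varphi_i(w)$.*

Efficiency and Symmetry together imply the Null-game Axiom.

A *union* is a non-empty set $B\subseteq N$. For a partition $Q$ of $B$, the *quotient game* $v/Q$ is obtained by treating every $T\in Q$ as a single agent, while agents outside $B$ stay as they are. The value of an embedded coalition in $v/Q$ is read from $v$ after replacing merged agents by their members. A merged group $T$ appears under the name of a *representative* $r(T)\in T$.

To divide the payoff of a union, we ask what its factions would get if they played separately.

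**Definition 3.2.** *Given $\varphi$ and $r$, the* internal game *of a union $B$ is the game on $B$ defined by*

$$v_B(T,Q)\stackrel{\text{def}}{=}\varphi_{r(T)}(v/Q).$$

*The* two-step payoff *of $i\in B$ is $\varphi^B_i(v)\stackrel{\text{def}}{=}\varphi_i(v_B)$.*

The internal game is itself a game with externalities, so we need no assumption about how the rest of the union reacts when a faction leaves. Under Efficiency, the two-step payoffs add up to the union's payoff $\varphi_{r(B)}(v/\{B\})$, and $\varphi_i^{\{i\}}=\varphi_i$.

**Definition 3.3.** *(Union Monotonicity) A value $\varphi$ satisfies* $k$-Monotonicity *if, for every choice of representatives, every union $B$ of at most $k$ agents and every $i\in B$,*

$$v\le_i w\ \Longrightarrow\ \varphi^B_i(v)\le\varphi^B_i(w).$$

*It satisfies* Union Monotonicity *if this holds for all $k$.*

For an efficient value, 1-Monotonicity is Monotonicity. The axiom does not say that different representatives lead to the same payoffs, and it never compares a payoff inside a union with a payoff without it. Allowing several disjoint unions would add nothing, because merging agents other than $i$ preserves the relation $\le_i$.

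We will often use the following consequence. If $i$ is a null-player in $u$, then $v+u\le_i v\le_i v+u$. Thus, adding $u$ does not change any payoff of $i$ which is monotone with respect to $\le_i$.

*Example 3.4.* Let $N=\{1,2,3,4\}$, $B=\{1,2,3\}$ and

$$v^*=\mathbf 1_{(\{4\},\{\{1,2\},\{3\},\{4\}\})}.$$

No elementary marginal contribution of agent 3 is positive. Take $\varphi=\varphi^{free}$. If the union divides into $\{1,2\}$ and $\{3\}$, both factions get $-\frac16$. In every other partition of $B$ all factions get 0. The two-step payoffs are $(-\frac1{36},-\frac1{36},\frac1{18})$, so agent 3 gets more than in the zero game. Hence the externality-free value violates 3-Monotonicity.

## 4 Exchangeable Values

In this section we find all values which remain monotone in unions of two agents.

A random partition $\Pi$ of $\mathbb N$ is *exchangeable* if its distribution is invariant under finite permutations of $\mathbb N$ (see Kingman [14]).

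**Definition 4.1.** *The* exchangeable value *given by an exchangeable random partition $\Pi$ is $\varphi^\Pi(v)=Sh(\hat v^\Pi)$, where*

$$\hat v^\Pi(S)\stackrel{\text{def}}{=}\mathbb E\,v(S,\{S\}\cup\Pi|_{N\setminus S}).$$

These values are linear, symmetric and efficient, and lifting a game does not change the payoffs of its agents. The two deterministic exchangeable partitions give $\varphi^{free}$ and $\varphi^{McQ}$.

**Lemma 4.2.** *Let internal games be computed with $\varphi^\Pi$. Then, for every union $B$ and $i\in B$, the payoff $\varphi_i^{McQ}(v_B)$ is a non-negative linear combination of the elementary marginal contributions of $i$ in $v$.*

*Proof.* Let $M=N\setminus B$ and fix a placeholder $*\in\mathbb N\setminus M$. For $R\subseteq M$ and $T\subseteq B$, partition $(M\setminus R)\cup\{*\}$ according to $\Pi$ and replace $*$ by the whole, possibly empty, set $B\setminus T$. Let $z(R\cup T)$ be the expected value of $R\cup T$ when the other agents are arranged in this way. Put

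$$g(T)=\sum_{R\subseteq M}\gamma^{m+1}_{|R|+1}\,z(R\cup T).$$

Write $w=v_B$. We claim that for every non-empty $T\subseteq B$

$$\hat w^{McQ}(T)-\hat w^{McQ}(B\setminus T)=g(T)-g(B\setminus T).$$

For $T=B$ this is the formula for the union's payoff in $v/\{B\}$. For $T\ne B$, the left side is the difference between the payoffs of the two merged agents in $v/\{T,B\setminus T\}$. Coalitions which contain both of them, or neither, cancel out. By exchangeability, the averaged values of the remaining coalitions are $z(R\cup T)$ and $z(R\cup(B\setminus T))$. Their coefficients are $\pm(\gamma^{m+2}_{|R|+1}+\gamma^{m+2}_{|R|+2})=\pm\gamma^{m+1}_{|R|+1}$. This proves the claim.

By the second identity in (2), every function $h$ on subsets of $B$ satisfies

$$\sum_{T\ni i}\gamma^b_{|T|}(h(T)-h(T_{-i}))=\sum_{T\ni i}\gamma^b_{|T|}(h(T)-h(B\setminus T)).$$

Applying this to $\hat w^{McQ}$ and to $g$, we get

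$$\varphi_i^{McQ}(v_B)=\sum_{R\subseteq M}\ \sum_{T\subseteq B,\,i\in T}\gamma^{m+1}_{|R|+1}\gamma^b_{|T|}\,\big(z(R\cup T)-z(R\cup T_{-i})\big). \tag{3}$$

Each difference is the expected elementary marginal contribution for the transfer of $i$ to the placeholder's coalition. □

The next lemma shows that monotone payoffs inside a union must ignore a large part of the game. Call $(S,P)$ *$B$-scattered* if $S\not\subseteq B$ and at least two coalitions of $P_{-S}$ intersect $B$.

**Lemma 4.3.** *For $i\in B$, let $f_i$ be a real function of games on $N$ which is monotone with respect to $\le_i$. Assume that $\sum_{i\in B}f_i(v)$ depends only on $v/\{B\}$. If $x$ is non-zero only on $B$-scattered embedded coalitions, then $f_i(v+x)=f_i(v)$ for all $v$ and all $i\in B$.*

*Proof.* Let $g(S,P)=|B\setminus S|$ if $(S,P)$ is $B$-scattered, and $g(S,P)=0$ otherwise. A transfer of $i\in B$ which starts in a $B$-scattered embedded coalition also ends in one. So, if a transfer of $i$ does not end in one, its marginal contributions in $g$ and in $x$ are zero. If it does, its marginal contribution in $g$ is at most $-1$.

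Therefore, for $K=2\max|x|$, both $v$ and $v+x$ lie between $v+Kg$ and $v-Kg$ with respect to $\le_i$. Thus both $f_i(v)$ and $f_i(v+x)$ belong to the interval $[f_i(v+Kg),f_i(v-Kg)]$. As $g/\{B\}=0$, the lengths of these intervals sum to zero over $i\in B$. Hence each interval is a point. □

**Theorem 4.4.** *A value satisfies Efficiency, the Null-game Axiom and 2-Monotonicity if and only if it is an exchangeable value.*

*Proof.* On games with at most two agents $\varphi^\Pi=\varphi^{McQ}$, so $\varphi^\Pi$ satisfies 2-Monotonicity by Lemma 4.2. The other two axioms are clear.

Now let $\varphi$ satisfy the axioms. Then null-players get zero, both alone and in unions of two. We divide the argument into three lemmas. In the first two, $u$ is a game on $N$, $j\in N$, $i\notin N$, $N'=N_{+i}$ and $B=\{i,j\}$. By $\tilde u$ we denote the game $u$ with $j$ renamed $i$.

**Lemma 4.5.** *The value $\varphi$ is linear.*

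*Proof.* Take $r(B)=j$ and two games $u,w$ on $N$. Let $v=\tilde u^{N'}+w^{N'}$, so that $v/\{B\}=u+w$. Agent $j$ is a null-player in the first summand, and agent $i$ in the second. Hence

$$\varphi_j(u+w)=\varphi_i^B(v)+\varphi_j^B(v)=\varphi^B_i(\tilde u^{N'})+\varphi^B_j(w^{N'}).$$

The right side is a function of $u$ plus a function of $w$. Therefore

$$\varphi_j(u+w)=\varphi_j(u)+\varphi_j(w)-\varphi_j(0), \tag{4}$$

and $\varphi_j$ is additive.

If $0\le_j u$, then $\lambda\mapsto\varphi_j(\lambda u)$ is additive and non-decreasing, so it is linear. Every game is a difference of two such games, as we see by adding a large multiple of the game $(S,P)\mapsto|S|$. □

**Lemma 4.6.** *(a) An agent's payoff does not change when he alone is renamed. (b) Lifting a game does not change the payoffs of its agents. (c) On games without externalities $\varphi=Sh$.*

*Proof.* Let $\lambda_{ij}$ be the payoff of $i$ in the two-agent game $u_{\{i,j\}}$, so that $\lambda_{ij}+\lambda_{ji}=1$. Expanding the internal game in unanimity games gives

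$$\varphi_i^B(v)=\varphi_i(v)+\lambda_{ij}D(v),\qquad D(v)=\varphi_{r(B)}(v/\{B\})-\varphi_i(v)-\varphi_j(v). \tag{5}$$

Assume that $\lambda_{ij}\ne0$ and take $v=u^{N'}$. As $i$ is a null-player, (5) gives $D(v)=0$ for both choices of $r(B)$. That is,

$$\varphi_j(u)=\varphi_j(u^{N'})=\varphi_i(\tilde u). \tag{6}$$

If $\lambda_{ij}=0$, then $\lambda_{ji}\neq0$. The same argument for $\tilde u$, with $i$ and $j$ exchanged, again gives $\varphi_j(u)=\varphi_i(\tilde u)$. This proves (a).

Next, we show that the game $u_R$ on $R$ is divided equally, by the standard argument for the rank of an inclusion matrix [15]. Fix $t\ge1$. For a set $A$ of $t-1$ agents, let $F(A)+\frac1t$ be the payoff of $j\notin A$ in the game $u_{A_{+j}}$ on $A_{+j}$. By (a) it does not depend on $j$. By Efficiency, $\sum_{j\in R}F(R_{-j})=0$ whenever $|R|=t$.

Fix $A$ and a set $X\supseteq A$ of $2t-1$ agents. For $0\le k\le t-1$, let $a_k$ be the mean of $F$ over the $(t-1)$-element subsets of $X$ with exactly $k$ elements in $A$. Average the last equation over the $t$-element sets $R\subseteq X$ with $|R\cap A|=k$. This gives $ta_0=0$ and $ka_{k-1}+(t-k)a_k=0$ for $1\le k\le t-1$. Thus $F(A)=a_{t-1}=0$.

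In particular, $\lambda_{ij}=\frac12$ for all $i,j$. So (6) always holds, which proves (b). By (b), $\varphi=Sh$ on all unanimity games, and (c) follows by linearity. □

**Lemma 4.7.** *There are numbers $p(S,P)$, invariant under renaming of agents, such that $\varphi(\mathbf 1_{(S,P)})=p(S,P)\,Sh(\mathbf 1_S)$.*

*Proof.* First let $(S,P)$ be split and put $v=\mathbf 1_{(S,P)}$. Take $i,j$ from different coalitions of $P_{-S}$ and let $B=\{i,j\}$. Then $(S,P)$ is $B$-scattered, so $\varphi^B(v)=\varphi^B(0)=0$ by Lemma 4.3. By (5) with $\lambda_{ij}=\frac12$,

$$\varphi_i(v)-\varphi_j(v)=\varphi^B_i(v)-\varphi^B_j(v)=0.$$

Two agents from the same coalition of $P_{-S}$ can be compared through an agent from another one. Thus all agents outside $S$ get the same payoff.

We continue by induction on $s$. If $s=1$, Efficiency shows that $\varphi(v)$ is a multiple of $Sh(\mathbf 1_S)$. The factor equals $\varphi_j(v)/Sh_j(\mathbf 1_S)$ for every $j\in N$, so by Lemma 4.6(a) it does not change when any single agent is renamed. Every renaming is a sequence of such steps.

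If $s\ge2$ and $i\in S$, then $i$ is a null-player in the game (1). All embedded coalitions on its left side are split, so by induction

$$\varphi_i(v)=\gamma^n_s\sum_Tp(S_{-i},\tau_i^{S,T}(P)).$$

The sum is invariant under renaming, and so it is the same for all $i\in S$. Call it $p(S,P)$. The agents outside $S$ share the remainder equally, which gives the claim.

Finally, every $S$ has exactly one partition $P$ for which $(S,P)$ is not split. By Lemma 4.6(c), the claim holds for it with $p(S,P)=1-\sum_{P'\ne P}p(S,P')$. □

We can now finish the proof of Theorem 4.4. We have $p(N,\{N\})=1$. Also $p(S,P)\ge0$, because $0\le_i\mathbf 1_{(S,P)}$ for $i\in S$. Let $s\ge2$ and $i\in S$. Agent $i$ gets zero in the game (1), so

$$p(S,P)=\sum_{T\in P_{-S}\cup\{\emptyset\}}p(S_{-i},\tau_i^{S,T}(P)). \tag{7}$$

Now compute the payoff of some $j\in S_{-i}$ on both sides of (1). Using (7) and Lemma 4.6(b), we get

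$$(\gamma^n_s+\gamma^n_{s-1})\,p(S,P)=\gamma^{n-1}_{s-1}\,p(S_{-i},P|_{N_{-i}}).$$

By (2), adding or deleting members of $S$ does not change $p(S,P)$. Hence $p(S,P)$ depends only on $P_{-S}$.

By (7), these numbers define a probability distribution on the partitions of each finite set of agents, and the distributions are consistent under restriction. They are also invariant under renaming. By Kolmogorov's extension theorem they come from an exchangeable random partition $\Pi$. By linearity, $\varphi=\varphi^\Pi$. □

## 5 Uniqueness of the Value

We now show that unions of three agents leave only one of the exchangeable values.

**Theorem 5.1.** *McQuillin's value satisfies Union Monotonicity. It is the only value which satisfies Efficiency, the Null-game Axiom and 3-Monotonicity.*

*Proof.* The first statement is Lemma 4.2 for the partition with one coalition. (In this case (3) is Owen's formula for the game $\hat v^{McQ}$.)

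For distinct agents $l,i,j$, let $e_{l|ij}=\mathbf 1_{(\{l\},\{\{l\},\{i\},\{j\}\})}$, a game on these three agents. For $q\in\mathbb R$, let $\varphi^q$ be the linear value on three-agent games which equals $Sh$ on games without externalities and satisfies $\varphi^q(e_{l|ij})=q\,Sh(\mathbf 1_{\{l\}})$.

Let $\varphi$ satisfy the axioms. By Theorem 4.4, $\varphi=\varphi^\Pi$. Let $q$ be the probability that $\Pi$ separates two given agents. Then:

(i) on three-agent games $\varphi=\varphi^q$;

(ii) in the game $v^*$ of Example 3.4, agents 1, 2 and 3 get the same payoff, say $c$.

Take $B=\{1,2,3\}$. For $Q=\{\{1,2\},\{3\}\}$, both factions get $-\frac q6$ in $v^*/Q$, by (i). For the partition into singletons, each agent gets $c$. All other quotient games are zero. Thus

$$v^*_B=-\frac q6\big(\mathbf 1_{\{1,2\}}+\mathbf 1_{\{3\}}-e_{3|12}\big)+c\,\big(e_{1|23}+e_{2|13}+e_{3|12}\big). \tag{8}$$

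On $B$ we have $Sh(\mathbf 1_{\{3\}})=(-\frac16,-\frac16,\frac13)=-Sh(\mathbf 1_{\{1,2\}})$ and $\sum_{l\in B}Sh(\mathbf 1_{\{l\}})=0$. Applying (i) to (8) gives

$$\varphi^B_3(v^*)=\frac{q^2}{18}.$$

But $v^*\le_3 0$, so this payoff cannot be positive. Hence $q=0$. Almost surely $\Pi$ separates no two agents, and $\varphi=\varphi^{McQ}$. □

*Note 5.2.* The Null-game Axiom only excludes constant transfers. Without it, (4) still shows that $\varphi-\varphi(0)$ is additive. So its two-step payoffs differ from those of $\varphi$ by constants, and Theorem 5.1 applies to it. Thus Efficiency and Union Monotonicity alone determine McQuillin's value up to zero-sum transfers which depend only on $N$.

Our proof used an unlimited supply of agents. For symmetric values this can be avoided, because a monotone value which agrees with $\varphi^{McQ}$ on a small subspace agrees with it everywhere. Let $W(N)$ be the space spanned by the games without externalities on $N$ and the lifts $e^N_{l|ij}$.

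**Lemma 5.3.** *If $\varphi$ satisfies Monotonicity and equals $\varphi^{McQ}$ on $W(N)$, then it equals $\varphi^{McQ}$ on all games on $N$.*

*Proof.* Fix $k\in N$ and define

$$h=\sum_{\{i,j\}\subseteq N_{-k}}e^N_{k|ij}\ -\sum_{l,i\in N_{-k},\ l\ne i}e^N_{l|ik}.$$

Consider a transfer of $k$ from $(S,P)$ to $(S',P')$. Its marginal contribution in $h$ is the first sum evaluated at $(S,P)$ plus the second sum evaluated at $(S',P')$. Both terms are non-negative. The first is at least 1 if $(S,P)$ is split. The second is at least 1 if $S'\ne\emptyset$ and $(S',P')$ is split.

For any $v$, the game $v-\hat v^{McQ}$ is non-zero only on split embedded coalitions. So, for large $K$,

$$\hat v^{McQ}-Kh\ \le_k\ v\ \le_k\ \hat v^{McQ}+Kh.$$

Both outer games lie in $W(N)$, and $\hat h^{McQ}=0$. Thus $k$ gets $\varphi_k^{McQ}(v)$ in both of them, and hence also in $v$. □

**Theorem 5.4.** *Let $U$ be a finite set of at least four agents, and consider only games on subsets of $U$. McQuillin's value is the only value which satisfies Efficiency, Symmetry and 3-Monotonicity.*

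*Proof.* McQuillin's value satisfies the axioms by Theorem 5.1. Let $\varphi$ satisfy them too. The proof of Lemma 4.5 needs only one spare agent, so $\varphi$ is linear on every $N\ne U$. By Symmetry, (5) holds with $\lambda_{ij}=\frac12$.

Let $v$ be a game on $N\subseteq U$ and $u$ a game on $N_{-i}$. Take $j\in N_{-i}$, $B=\{i,j\}$ and $r(B)=j$. Adding $u^N$ to $v$ changes neither $\varphi_i$ nor $\varphi_i^B$, so by (5) it does not change $D$. It adds $u$ to $v/\{B\}$, and $\varphi$ is linear on $N_{-i}$. Therefore

$$\varphi(v+u^N)=\varphi(v)+\varphi(u), \tag{9}$$

where $\varphi(u)$ is extended by zeros. Taking $v=0$ shows that lifting preserves payoffs. Hence (9) holds for a game $u$ on any proper subset of $N$.

A game without externalities is a multiple of $u_N$ plus lifts of multiples of unanimity games on proper subsets. By Symmetry, Efficiency and (9), $\varphi=Sh$ on such games. Linearity, Symmetry and Efficiency now give property (i) from the proof of Theorem 5.1, for some real $q$. Property (ii) follows from the first paragraph of the proof of Lemma 4.7, which uses only Lemma 4.3 and (5).

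The computation based on (8) again gives $q=0$. So $\varphi=\varphi^{McQ}$ for at most three agents. For larger $N$, (9) extends this equality to $W(N)$, and Lemma 5.3 to all games. □

## 6 Other Ways of Dividing the Payoff of a Union

So far, one value has been used in both steps. In this section we first allow two different values, and then drop the internal game altogether. The pool of agents is infinite again.

For $\emptyset\neq R\subseteq B$ and $1\le k\le b$, define a game on $B$ as follows: $y_{R,k}(T,Q)=1$ if $T$ intersects $R$ and exactly $k$ coalitions of $Q$ intersect $R$, and $y_{R,k}(T,Q)=0$ otherwise. Let $Y(B)$ be the span of these games. As $y_{R,1}=u_R$, it contains all games without externalities. The next lemma is Young's induction [2].

**Lemma 6.1.** *Every rule for games on $B$ which satisfies Efficiency, Symmetry and Monotonicity equals $\varphi^{McQ}$ on $Y(B)$.*

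*Proof.* Since $\varphi^{McQ}$ satisfies these axioms, it is enough to show that they determine the payoffs in every linear combination of the games $y_{R,k}$. We use induction on the number of terms. An agent who is outside the set $R$ of some term is a null-player in that term. His payoff is the same without it, so it is determined. The remaining agents are symmetric in the game, and they share the rest equally. □

**Theorem 6.2.** *Let $\varphi$ and $\psi$ satisfy Efficiency, Symmetry and Monotonicity, and let internal games be computed with $\varphi$. The payoffs $\psi_i(v_B)$ are monotone with respect to $\le_i$, for all $N$, $B\subseteq N$ and $i\in B$, if and only if*

(a) *$\varphi=\varphi^{McQ}$, or*

(b) *$\psi=\varphi^{McQ}$ and $\varphi$ is an exchangeable value.*

*Proof.* Let $M=N\setminus B$. By Lemma 6.1, $\varphi=Sh$ on games without externalities. So, for $R\subseteq B$ and $J\subseteq M$, not both empty, the internal game of $u_{R\cup J}$ is zero if $R=\emptyset$, and otherwise it equals

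$$\sum_{k=1}^b\frac{y_{R,k}}{k+|J|}. \tag{10}$$

In case (b), monotonicity is Lemma 4.2. In case (a), the games $v$ and $\hat v^{McQ}$ have the same internal game, which lies in $Y(B)$ by linearity and (10). So $\psi(v_B)=\varphi^{McQ}(v_B)$, and Lemma 4.2 applies again.

Conversely, assume that the payoffs are monotone. By Lemma 6.1, $\psi=\varphi=\varphi^{McQ}$ for at most two agents. Thus $\varphi$ satisfies 2-Monotonicity, and $\varphi=\varphi^\Pi$ by Theorem 4.4. Suppose that (a) fails, so $\Pi$ separates two agents with probability $q>0$.

Fix $B$ with $b\ge3$ and choose $M$ with $m=b$. The map $v\mapsto v_B$ is linear. The Cauchy matrix $\big(\frac1{k+j}\big)_{1\le k\le b,\ 0\le j<b}$ is invertible. So, by (10), the internal games of games without externalities form exactly the space $Y(B)$.

Let $Z$ be the span of the lifts to $N$ of all copies of $v^*$ in which agents $1,2,3$ are replaced by members of $B$, and agent 4 by a member of $M$. Games in $Z$ are non-zero only on $B$-scattered embedded coalitions. For $v$ without externalities and $x\in Z$ we therefore have

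$$\psi((v+x)_B)=\psi(v_B)=\varphi^{McQ}(v_B)=\varphi^{McQ}((v+x)_B).$$

The first equality is Lemma 4.3 and the second is Lemma 6.1. The third is Lemma 4.3 applied to the payoffs of Lemma 4.2.

Thus $\psi=\varphi^{McQ}$ on the linear space of all such games $(v+x)_B$. This space contains $Y(B)$. Since $\varphi^\Pi$ is symmetric and lifting preserves its payoffs, the space also contains the lift to $B$ of every copy of (8). After lifting, the games $\mathbf 1_{\{1,2\}}$ and $\mathbf 1_{\{3\}}$ in (8) belong to $Y(B)$, and so does the last bracket, which becomes $y_{\{1,2,3\},3}$. As $q>0$, the space contains every $e^B_{l|ij}$, and hence all of $W(B)$. By Lemma 5.3, $\psi=\varphi^{McQ}$ on all games on $B$. □

Thus McQuillin's value has to be used in at least one of the two steps. For example, the choice $\psi=\varphi^{free}$ says that the rest of a union falls apart when a faction leaves. Even this choice forces $\varphi=\varphi^{McQ}$.

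Our last result assumes no particular procedure inside the union.

**Theorem 6.3.** *Let $\varphi$ satisfy Efficiency, Symmetry and Monotonicity. Suppose that, for every game $v$ and union $B$, the payoff $\varphi_{r(B)}(v/\{B\})$ is divided into shares $f_i(v,B)$, $i\in B$. Assume that the shares are invariant under renaming, monotone with respect to $\le_i$, and unchanged when $v$ is lifted to a larger set of agents with $B$ fixed. Then $f(v,N)=\varphi^{McQ}(v)$ for every game $v$ on $N$. In particular, if the union of all agents changes no payoff, i.e. $f(v,N)=\varphi(v)$ for all $v$, then $\varphi=\varphi^{McQ}$.*

*Proof.* Let $v$ be a game on $B$. Put $y=\hat v^{McQ}$, $x=v-y$ and $K=2\max|x|$. Add a set $M$ of new agents and let $N'=B\cup M$. Let $x'$ equal $x^{N'}$ on embedded coalitions with $S\subseteq B$, and zero elsewhere. The game $x^{N'}-x'$ is non-zero only on $B$-scattered embedded coalitions. By Lemma 4.3, $f(v,B)=f(y^{N'}+x',B)$.

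Let $g(S)=|S|$ for $S\subseteq B$, and $g(S)=0$ otherwise. For a transfer of $i\in B$ from $S\subseteq B$, the marginal contribution in $g$ is 1. For all other transfers of $i$, the marginal contributions in $g$ and $x'$ are zero. So both $f_i(v,B)$ and $f_i(y,B)$ belong to the interval

$$[f_i(y^{N'}-Kg,B),\ f_i(y^{N'}+Kg,B)].$$

The games $y^{N'}\pm Kg$ have no externalities, so $\varphi=Sh$ on their quotients. Hence the lengths of the intervals sum to $2K\,Sh_{r(B)}(g/\{B\})=\frac{2Kb}{m+1}$. Letting $m$ grow gives $f(v,B)=f(y,B)$. Finally, $f(y,B)=Sh(y)$ by Lemma 6.1 applied to the rule $f(\cdot,B)$. □

## 7 A Comparison with Other Axiomatizations

The closest earlier work is that of McQuillin [6]. He evaluates an embedded coalition by its payoff in a quotient game, which is our internal game for $B=N$, and he relates this construction to the Owen value. His characterization assumes linearity, symmetry, a null-player axiom and a weak form of monotonicity. Its key axiom is recursion, the equation $(v_N)_N=v_N$. We use his construction and Owen's two steps (see also Hart and Kurz [12]), but we impose only inequalities on the two-step payoffs. McQuillin and Sugden [18] characterize the same value by efficiency and two balance conditions.

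The marginality-based characterizations [3,5,7,8,9,10] all start from weights on the elementary marginal contributions. In Theorem 5.1 the weights are a conclusion. In particular, by Theorems 5.1 and 5.4 of [5], our axioms imply the Null-player Axiom in the steady sense. Skibski [5] asked whether some of his axioms can be dropped, and whether other approaches to marginality lead to McQuillin's value. Union Monotonicity is such an approach, and on an infinite pool it needs neither Linearity nor Symmetry.

Macho-Stadler, Pérez-Castrillo and Wettstein [13] derived their average approach using linearity and a strong symmetry axiom. In Theorem 4.4 the average form follows from 2-Monotonicity. Their own value is the exchangeable value of the Ewens partition, for which $q=\frac12$. It satisfies 2-Monotonicity, but gives agent 3 the two-step payoff $\frac1{72}$ in Example 3.4. Casajus, Funaki and Huettner [19,20] support this value by potential, balanced contributions and consistency. These axioms need an operator which removes agents from a game with externalities. We merge agents instead, and a quotient game can be read directly from the original one.

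Finally, the idea that merging two agents can replace additivity and symmetry is known for the Banzhaf value (Nowak [16], Casajus [17]). There it is assumed that a merger does not change the pair's total payoff. Lemmas 4.5 and 4.6 are in the same spirit, but make no such assumption.

## 8 Conclusions

We have asked which extensions of the Shapley value stay monotone when agents bargain through unions. On an infinite pool of agents, and under Efficiency and the Null-game Axiom, unions of two leave the exchangeable values. Unions of three leave only McQuillin's value. So the two extreme values, which have dual axiomatizations in [3] and [5], are separated by a test that involves no weights.

Two questions remain open. Our proofs use the whole space of games, and we do not know whether uniqueness holds on smaller classes, such as superadditive games. Also, Symmetry is derived from the freedom to choose representatives. It would be interesting to describe the values which satisfy the axioms for a single fixed choice.

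## References

1. Shapley, L.S.: A value for n-person games. In: Contributions to the Theory of Games II, 307–317. Princeton University Press (1953)
2. Young, H.P.: Monotonic solutions of cooperative games. International Journal of Game Theory 14, 65–72 (1985)
3. De Clippel, G., Serrano, R.: Marginal contributions and externalities in the value. Econometrica 76, 1413–1436 (2008)
4. Pham Do, K.H., Norde, H.: The Shapley value for partition function form games. International Game Theory Review 9, 353–360 (2007)
5. Skibski, O.: Steady marginality: A uniform approach to Shapley value for games with externalities. arXiv:1105.2225 (2011)
6. McQuillin, B.: The extended and generalized Shapley value: Simultaneous consideration of coalitional externalities and coalitional structure. Journal of Economic Theory 144, 696–721 (2009)
7. Bolger, E.M.: A set of axioms for a value for partition function games. International Journal of Game Theory 18, 37–44 (1989)
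8. Hu, C.-C., Yang, Y.-Y.: An axiomatic characterization of a value for games in partition function form. SERIEs 1, 475–487 (2010)
9. Fujinaka, Y.: On the marginality principle in partition function form games. Manuscript (2004)
10. Skibski, O., Michalak, T.P., Wooldridge, M.: The Shapley axiomatization for values in partition function games. arXiv:1308.6255 (2013)
11. Owen, G.: Values of games with a priori unions. In: Mathematical Economics and Game Theory, 76–88. Springer (1977)
12. Hart, S., Kurz, M.: Endogenous formation of coalitions. Econometrica 51, 1047–1064 (1983)
13. Macho-Stadler, I., Pérez-Castrillo, D., Wettstein, D.: Sharing the surplus: An extension of the Shapley value for environments with externalities. Journal of Economic Theory 135, 339–356 (2007)
14. Kingman, J.F.C.: The representation of partition structures. Journal of the London Mathematical Society 18, 374–380 (1978)
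15. Gottlieb, D.H.: A certain class of incidence matrices. Proceedings of the American Mathematical Society 17, 1233–1237 (1966)
16. Nowak, A.S.: On an axiomatization of the Banzhaf value without the additivity axiom. International Journal of Game Theory 26, 137–141 (1997)
17. Casajus, A.: Amalgamating players, symmetry, and the Banzhaf value. International Journal of Game Theory 41, 497–515 (2012)
18. McQuillin, B., Sugden, R.: Balance and the extended, generalized Shapley value. Manuscript (2012)
19. Casajus, A., Funaki, Y., Huettner, F.: Random partitions, potential, value, and externalities. Games and Economic Behavior 147 (2024). arXiv:2402.00394
20. Casajus, A., Funaki, Y., Huettner, F.: Balanced contributions, consistency, and value for games with externalities. arXiv:2511.03145 (2025)
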